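# Good-for-MDP Automata on Unstable Interval Markov Decision Processes: A Classification by End Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Markov decision processes (IMDPs) are verified against $\omega$-regular objectives by forming a product with an automaton. Bahmani, Paul, Schewe, Soudjani and Trivedi showed that good-for-MDP (GFM) automata suffice for *stable* IMDPs, in which the adversary cannot remove a transition, and that qualitative analysis then takes polynomial time. We replace this sufficient condition by an exact classification of interval structures, with labelings of state-action pairs allowed to vary. The maximal end components sort the structures into four levels, recognizable in polynomial time. Every GFM automaton gives the correct value under every labeling exactly at level 0, which strictly contains the stable structures. A quadratic extension of the automaton does so exactly at levels 0 and 1. For each fixed structure, deciding whether a GFM specification holds almost surely is in P at levels 0 and 1, PSPACE-complete at level 2, and EXPTIME-complete at level 3. The upper bounds also hold when the structure is part of the input. The lower bounds use labels that reveal the actions, and for interval Markov chains state labels suffice.

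## I. Introduction

A controller for a stochastic system often has to be designed from estimates of its transition probabilities. The estimates may even leave open whether a transition exists, since an event that was never observed may be rare or impossible. For long-run specifications this distinction can decide the outcome.

**Interval MDPs.** An IMDP bounds each transition probability by an interval. At every step an adversary, called nature, picks a distribution within the bounds. Bahmani et al. [1] call an IMDP *stable* if each interval either excludes zero or equals $[0,0]$. They show that GFM automata [2] are correct for stable IMDPs and permit qualitative analysis in polynomial time. They also observe that an automaton correct for *all* IMDPs must be good-for-games [3], and prove that qualitative analysis against arbitrary Büchi automata is EXPTIME-complete.

Asadi et al. give qualitative [5] and quantitative [6] algorithms for robust MDPs whose supports may change. These algorithms start from a parity objective on the model, so a specification has to be determinized first. This can be costly: GFM automata can be exponentially smaller even than good-for-games automata [4].

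**Which IMDPs admit GFM automata?** These results leave open what happens on a given unstable structure. The GFM product may still be correct there. If it is wrong, another efficient use of the same automaton may exist. We answer both questions for every structure. The answers depend on whether nature can change a support only transiently, can leave an end component, or can change a support while remaining in one.

**Contributions.** We assign to each interval structure a level between 0 and 3 and prove the following.

1. All GFM automata are correct under all labelings if and only if the level is 0.
2. An $n$-state GFM automaton has an equivalent *restart automaton* with $2n^2$ states. All restart automata are correct under all labelings if and only if the level is at most 1. Qualitative analysis then takes polynomial time.
3. At level 2, the exact value and an optimal policy for a GFM specification are computable in polynomial space.
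4. Almost-sure satisfaction of a GFM specification is PSPACE-complete on *every fixed* structure of level 2, and EXPTIME-complete on *every fixed* structure of level 3. Both cases occur for two-state interval Markov chains.

We label state-action pairs, so all positive results apply directly to the state-labeled model of [1]. The negative results use labels that reveal states and actions. Corollary III.3 gives their consequences for state labels.

Several ingredients have predecessors. The restart move is modeled on the Joker move of Kuperberg and Skrzypczak [8]. Restricting to value-preserving actions is standard for stochastic games [9], [10]. Repeating a finite-word automaton on successive blocks to obtain a GFM automaton is an idea from [4], [7]. In particular, [7] already yields PSPACE-hardness when nature chooses every letter freely. The halving argument behind our space bound resembles Borůvka's algorithm and parallel algorithms for branchings [11].

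Four technical lemmas are proved in the appendix.

## II. Preliminaries

**Definition 1 (IMDP).** An *interval structure* $\mathcal S=(X,x_0,A,\overline P,\underline P)$ has finite sets $X$ of states and $A$ of actions, an initial state $x_0$, and rational transition bounds written in binary. Each state $x$ has a nonempty set $\Gamma(x)$ of enabled actions. Each *pair* $(x,a)$ with $a\in\Gamma(x)$ has a nonempty polytope of *feasible* distributions
$$\Delta(x,a)=\{p\in\mathbf{Dis}(X):\ \underline P(x,a,y)\le p(y)\le\overline P(x,a,y)\text{ for all }y\}.$$
An IMDP is $\mathcal M=(\mathcal S,L)$, where $L$ maps pairs to a finite alphabet $\Sigma$.

A transition $(x,a,y)$ is feasible if $p(y)>0$ for some $p\in\Delta(x,a)$. We assume that all states are reachable by feasible transitions. An *interval Markov chain* has one action per state. A *state labeling* is one that does not depend on the action.

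**Policies and values.** A policy of the controller maps histories to distributions over enabled actions. A nature maps a history and the chosen action to a feasible distribution. The *value* $\mathsf{Pr}_{\mathcal M}(x,\mathcal L)$ is the supremum over policies of the infimum over natures of the probability that the word generated from $x$ lies in $\mathcal L$. A *parity IMDP* has colors on its states, and its objective is that the largest color seen infinitely often is even. *Qualitative analysis* decides whether a value is 1 and whether it is 0.

**Automata and products.** An automaton $\mathcal N=(\Sigma,Q,q_0,\delta,\alpha)$ is a complete nondeterministic parity automaton with coloring $\alpha$. Büchi automata use the colors 1 and 2. We write $\mathcal N_q$ for $\mathcal N$ started in $q$, and $\mathcal L(q)$ for its language.

The parity IMDP $\mathcal M\times\mathcal N$ has states $(x,q)$ of color $\alpha(q)$. As in [1], the controller chooses $a$ together with $q'\in\delta(q,L(x,a))$. Nature then chooses $p\in\Delta(x,a)$, and the play moves to $(y,q')$ with probability $p(y)$. The value of this product is at most $\mathsf{Pr}_{\mathcal M}(x_0,\mathcal L(q_0))$. If the two are equal, $\mathcal N$ is *good for* $\mathcal M$.

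An automaton is *GFM* if it is good for all finite MDPs. It suffices to check finite Markov chains, by fixing an optimal pure finite-memory policy [4, Thm. 3.1]. Hence state labels and pair labels define the same GFM automata.

**End components.** Let $K$ be a nonempty set of pairs with state set $C$. A feasible distribution of a pair in $K$ is *internal* if its support lies in $C$. The transitions in such supports are also called internal. The set $K$ is an *end component* if each of its pairs has an internal distribution and the internal transitions connect $C$ strongly [12]. By convexity, each pair of $K$ has an internal distribution $p^K_{x,a}$ whose support contains all its internal supports.

Maximal end components (MECs) have disjoint state sets and are computable in polynomial time [12]. An end component of a product with an automaton or a finite memory projects into a MEC of $\mathcal S$. Its internal distributions project to internal distributions of that MEC. In a parity IMDP, an end component is *accepting* if its largest color is even.

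We use four known facts.

- **(F1)** In a parity IMDP, both sides have pure positional strategies that are optimal from every state [6, Prop. 8].
- **(F2)** Every automaton has an equivalent deterministic parity automaton whose states have names of polynomial length, with successors and colors computable in polynomial time. (Translate to a Büchi automaton and apply [13].) Language equivalence of automata is in PSPACE.
- **(F3)** Under any policy and nature, the pairs taken infinitely often almost surely form an end component. This is the theorem for MDPs [14], applied after writing nature's choices as mixtures of vertices of $\Delta(x,a)$.
- **(F4)** In a parity MDP, the almost-sure winning region and the union of the accepting end components are computable in polynomial time [9], [14]. So is the maximal probability of reaching a set in an interval Markov chain [6, Thm. 3].

## III. Where Are GFM Automata Good?

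**Definition 2 (Levels).** A MEC $K$ is

- *stable* if, for each of its pairs, all feasible distributions have the same support;
- *rigid* if, for each of its pairs, all internal distributions have the same support;
- *steerable* if it is not rigid, each of its states has exactly one action in $K$, and every inclusion-minimal internal support of each of its pairs is a singleton;
- *contested* if it is neither rigid nor steerable.

A structure has *level 0* if all its MECs are stable, and *level 1* if all are rigid but not all are stable. It has *level 2* if some MEC is steerable and none is contested, and *level 3* if some MEC is contested.

The level is computable in polynomial time. Stability and rigidity are tested by minimizing and maximizing each $p(y)$. For steerability, let $D$ be the set of states of $C$ to which the pair can move with probability one. Its minimal internal supports are singletons exactly when no feasible distribution is supported in $C\setminus D$.

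**Example 1.** Stable IMDPs in the sense of [1] have level 0. So does the unstable chain in which $x_0$ has intervals $[0,1]$ to two absorbing states.

Suppose that no transition with $\underline P=0<\overline P$ lies on a cycle of feasible transitions. Then every internal transition has a positive lower bound, so the level is at most 1. This covers models in which the only doubtful transitions are irreversible faults.

**Example 2.** Take a chain with states $x,y$ and initial state $x$. From $x$, the self-loop has interval $[\frac12,1]$ and the transition to $y$ has interval $[0,\frac12]$. From $y$, the chain returns to $x$ with probability $\lambda$ and otherwise stays. The level is 1 for $\lambda=0$, it is 2 for $\lambda=1$, and it is 3 for $\lambda=\frac12$.

**Definition 3 (Restart automaton).** The automaton $\widehat{\mathcal N}$ has states $Q\times Q\times\{0,1\}$ and initial state $(q_0,q_0,0)$. From $(q,r,i)$ on letter $\sigma$, it chooses $q'\in\delta(q,\sigma)$ and moves either

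- to $(q',r',0)$ with $r'\in\delta(r,\sigma)$, or
- to $(q',r',1)$ with $r'\in\delta(q,\sigma)$, which we call a *restart*.

The state $(q,r,0)$ has color $\alpha(r)$. All states $(q,r,1)$ have an odd color above the colors of $\mathcal N$.

The two automata are equivalent. A run of $\mathcal N$ can be copied into both components. Conversely, an accepting run of $\widehat{\mathcal N}$ has finitely many restarts. Following its first component up to the last restart and its second component afterwards gives an accepting run of $\mathcal N$.

**Theorem III.1.** *Let $\mathcal S$ be an interval structure, and let $L$ range over the labelings of its pairs.*

1. *Every GFM automaton $\mathcal N$ is good for every $(\mathcal S,L)$ if and only if $\mathcal S$ has level 0.*
2. *The automaton $\widehat{\mathcal N}$ is good for every $(\mathcal S,L)$ and every GFM $\mathcal N$ if and only if $\mathcal S$ has level at most 1.*

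*Both equivalences also hold when $\mathcal N$ ranges over GFM Büchi automata.*

**Theorem III.2.** *Consider an IMDP $(\mathcal S,L)$ and an $n$-state automaton that is promised to be GFM.*

1. *If $\mathcal S$ has level at most 1, qualitative analysis takes time polynomial in both inputs.*
2. *If $\mathcal S$ has level at most 2, the exact value and an optimal pure policy with $n^2$ memory states are computable in space polynomial in both inputs.*
3. *Fix $\mathcal S$ and the labeling $L(x,a)=(x,a)$. Deciding whether the value is 1 is PSPACE-complete if $\mathcal S$ has level 2, and EXPTIME-complete if it has level 3. Hardness holds for Büchi automata.*

**Corollary III.3 (State labels).**

1. *If different actions of a state never share a feasible successor, both theorems hold with state labelings, taking $L(x)=x$ in Theorem III.2(3). This includes all interval Markov chains.*
2. *Let $\mathcal C$ be a class of structures closed under disabling actions and removing the states that become unreachable. All GFM automata are good for all state-labeled IMDPs over $\mathcal C$ if and only if every member has level 0. Unless $\mathrm P=\mathrm{PSPACE}$, qualitative analysis of these IMDPs against GFM automata is in P if and only if every member has level at most 1.*

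This section proves the positive directions of Theorem III.1. Section IV gives the algorithms, and Section V proves the converses and the corollary.

### A. Tracking the residual language

Fix $\mathcal M$ and a GFM automaton $\mathcal N$. Let $Q_g$ be the set of states $q$ for which $\mathcal N_q$ is GFM. The first lemma is close to the analysis of residual transitions in [4].

**Lemma III.4.** *For all $q\in Q_g$ and $\sigma\in\Sigma$, there is a state $t(q,\sigma)\in\delta(q,\sigma)\cap Q_g$ with language $\sigma^{-1}\mathcal L(q)$.*

*Proof.* Put $\mathcal L'=\sigma^{-1}\mathcal L(q)$. Each successor $q'$ has $\mathcal L(q')\subseteq\mathcal L'$. So on every MDP, the product with $\mathcal N_{q'}$ has value at most that of $\mathcal L'$.

Suppose that no successor qualifies. Then each $q'$ has an MDP $\mathcal M_{q'}$ on which this inequality is strict. If $\mathcal L(q')\ne\mathcal L'$, take a chain generating an ultimately periodic word in the difference. Otherwise take a witness that $\mathcal N_{q'}$ is not GFM.

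Form an MDP that first generates $\sigma$ and then moves uniformly to the initial state of one of the $\mathcal M_{q'}$. The automaton chooses its successor before this random move. Every choice gives a strict loss on one branch and no gain on the others. This contradicts $q\in Q_g$. ∎

Updating $q$ by $t$ along a play thus tracks the residual language. For $(x,q)\in X\times Q_g$, put
$$v(x,q)=\mathsf{Pr}_{\mathcal M}(x,\mathcal L(q)),\qquad Z=\{(x,q):v(x,q)=0\}.$$
Call $a$ *safe* at $(x,q)$ if
$$\sum_y p(y)\,v\bigl(y,t(q,L(x,a))\bigr)\ge v(x,q)\quad\text{for all }p\in\Delta(x,a).$$
The functions $t$ and $v$ are used only in proofs. Our algorithms do not need them as input.

**Lemma III.5.** *From every $s\in X\times Q_g$, some pure policy $\pi_s$ guarantees $v(s)$ and uses only safe actions. Any policy that uses only safe actions visits $Z$ from $s$ with probability at most $1-v(s)$, against every nature.*

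*Proof.* Let $s=(x,q)$. Apply (F1) to the product with a deterministic automaton for $\mathcal L(q)$. After any history, the state of this automaton has the same language as the tracked state. Hence the value of the current product state is given by $v$. If the optimal policy used an unsafe action, nature could choose a violating $p$ and then continue optimally, a contradiction.

Under safe actions, $v$ is a submartingale with values in $[0,1]$. Stopping it at the first visit to $Z$ gives $v(s)\le 1-\Pr(\text{visit }Z\text{ within }k\text{ steps})$ for every $k$. ∎

### B. An optimal policy with two automaton states

Define a *reference distribution* $p^\circ_{x,a}$ for each pair. It is $p^K_{x,a}$ if the pair lies in a MEC $K$, and a feasible distribution of maximal support otherwise.

Let $\mathcal M^\circ$ be the MDP on $X\times Q_g$ that allows only safe actions, uses $p^\circ$ and $L$, and updates the second component by $t$. Let $\tau$ be a pure positional policy of $\mathcal M^\circ\times\mathcal N$ that is optimal from every state. Let $Y$ be the set of triples $(x,q,r)$ reachable under $\tau$ from triples of the form $(x_1,q_1,q_1)$. A set of triples *avoids $Z$* if $(x,q)\notin Z$ for each of its members.

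**Lemma III.6.** *Every bottom strongly connected component of the Markov chain induced by $\tau$ that lies in $Y$ and avoids $Z$ is accepting.*

*Proof.* Suppose that a path $\rho$ of this chain leads from $(x_1,q_1,q_1)$ to a triple $(x,q,r)$ in a rejecting component of this kind. Let $\beta$ be the acceptance probability of $\tau$ from $(x_1,q_1,q_1)$. Since $q_1\in Q_g$, the number $\beta$ is also the value of $\mathcal L(q_1)$ from $(x_1,q_1)$ in $\mathcal M^\circ$.

Follow $\tau$, but switch to $\pi_{(x,q)}$ if the history is $\rho$. This is a policy of $\mathcal M^\circ$, because $\pi_{(x,q)}$ uses safe actions. The extensions of $\rho$ contributed nothing to $\beta$. So the new policy satisfies $\mathcal L(q_1)$ with probability at least $\beta+\Pr(\rho)\,v(x,q)>\beta$, a contradiction. ∎

Define a policy $\pi^*$ of $\mathcal M$ with memory $(q,r)$, initially $(q_0,q_0)$. At $(x,q,r)$ it applies the first rule that fits.

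1. Suppose that $x$ lies in a non-rigid MEC $K$ and has a safe action $a$ with $(x,a)\notin K$. Play a fixed such action and set both memory components to $t(q,L(x,a))$. This counts as a restart.
2. Put $\bar r=r$ if $(x,q,r)\in Y$. Otherwise put $\bar r=q$, which is a restart. Let $(a,r')=\tau(x,q,\bar r)$. Play $a$ and set the memory to $(t(q,L(x,a)),r')$.

The policy uses only safe actions, and its memory describes a run of $\widehat{\mathcal N}$. Let $\mathcal H$ be the interval Markov chain on triples that it induces.

**Lemma III.7.** *Let $E$ be an end component of $\mathcal H$ that avoids $Z$ and projects into a rigid MEC. Then no restart occurs in $E$, and the largest color $\alpha(r)$ in $E$ is even.*

*Proof.* Only rule 2 applies in $E$. By rigidity, every internal distribution of $E$ has the support of the corresponding reference distribution. So the internal successors of $(x,q,r)$ are exactly the $\tau$-successors of $(x,q,\bar r)\in Y$.

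Every triple of $E$ has a predecessor in $E$, hence $E\subseteq Y$. Therefore $\bar r=r$ throughout $E$, and $E$ is a bottom component of the chain induced by $\tau$. Apply Lemma III.6. ∎

*Proof of Theorem III.1, sufficiency.* Suppose that the level is at most 1. By (F3) and Lemma III.7, under $\pi^*$ and any nature, almost every play visits $Z$ or carries an accepting run of $\widehat{\mathcal N}$. By Lemma III.5, the acceptance probability is at least $v(x_0,q_0)$. So $\widehat{\mathcal N}$ is good for $\mathcal M$.

At level 0, every feasible transition has positive reference probability. The play then never leaves $Y$ and no restart occurs. Thus the component $r$ is itself a run of $\mathcal N$, and $\mathcal N$ is good for $\mathcal M$. ∎

At level 2, the run built by $\pi^*$ may fail to accept. The actions of $\pi^*$ are nevertheless optimal.

**Lemma III.8.** *If $\mathcal S$ has level at most 2, then $\pi^*$ guarantees $v(x_0,q_0)$.*

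*Proof.* Let $\mathcal D$ be a deterministic automaton for $\mathcal L(q_0)$. In every reachable state $(x,q,r,d)$ of $\mathcal H\times\mathcal D$, the states $q$ and $d$ have the same language. By (F3) and Lemma III.5, it suffices to show that every reachable end component $E$ avoiding $Z$ is accepting for $\mathcal D$. Let $K$ be the MEC into which $E$ projects.

Suppose that $K$ is rigid. Take a play that visits exactly the states of $E$ infinitely often. By Lemma III.7, applied to the projection of $E$ to $\mathcal H$, this play carries an accepting run of $\widehat{\mathcal N}$. So $\mathcal D$ accepts its word, and $E$ is accepting.

Suppose that $K$ is steerable and $E$ is rejecting. In $E$, the policy plays the unique action of $K$. Rule 1 therefore does not apply, so this is the only safe action at each state of $E$. Pick $(x,q,r,d)\in E$ and let the controller use $\pi_{(x,q)}$ from $x$. Nature simulates the other components and uses the distributions $p^E$. Since $\pi_{(x,q)}$ uses only safe actions, it agrees with $\pi^*$ at every step. The play stays in $E$ and almost surely visits all its states infinitely often. Its word is then outside $\mathcal L(d)=\mathcal L(q)$. This gives $v(x,q)=0$, contradicting that $E$ avoids $Z$. ∎

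## IV. Polynomial Time and Polynomial Space

### A. Qualitative analysis

Rigidity permits polynomial-time analysis for any number of colors.

**Lemma IV.1.** *In a parity IMDP whose MECs are all rigid, the states of value 1 and the states of value 0 are computable in polynomial time.*

*Proof of Theorem III.2(1).* By the sufficiency part of Theorem III.1, the product $\mathcal M\times\widehat{\mathcal N}$ has the correct value. It has polynomial size. Its MECs project into rigid MECs and are therefore rigid. Apply Lemma IV.1. ∎

At level 0, the reduction to reachability used in [1] also carries over. Nature cannot change any support in an accepting end component of $\mathcal M\times\mathcal N$, and by compactness the probabilities on these supports are bounded below. Playing the actions of the component uniformly therefore wins almost surely. By (F3), the value equals the value of reaching such a component.

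### B. Quantitative analysis

At level 2 we need to recognize rejecting end components in an exponentially large product. The following lemma makes this possible in polynomial space.

**Lemma IV.2.** *Let $G$ be a directed graph with $N$ vertices in which some edges are marked solid, and every vertex has a solid outgoing edge. At each step, a player selects a set of successors that includes a solid successor, and the next vertex is drawn uniformly from this set. Write $u\Rightarrow z$ if the player can reach $z$ from $u$ almost surely. Then $u\Rightarrow z$ is decidable in space $O(\log^3N)$.*

*Proof of Theorem III.2(2).* By Lemma III.8, it suffices to enumerate the pure policies with $n^2$ memory states and evaluate each in polynomial space.

*Reduction to reachability.* By Lemma III.4, every residual of $\mathcal L(q_0)$ is the language of a state of $\mathcal N$. So the deterministic transition system of residuals has at most $n$ states. Equivalence tests construct it in polynomial space.

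Combine this system with $\mathcal M$ and the policy into an interval Markov chain $\mathcal G$ of polynomial size. Take $\mathcal D$ from (F2) and consider the reachable part of $\mathcal G\times\mathcal D$, in which membership is decidable in polynomial space. Call a state *bad* if its color is odd and it lies in an end component with no larger color. Let $U$ be the projection of the bad states to $\mathcal G$.

By (F3), almost every rejected play visits $U$. Conversely, if $(g,d)$ is bad, nature can almost surely generate a word outside $\mathcal L(d)$ from $g$. Since $\mathcal L(d)$ is the residual recorded in $g$, nature can force rejection after *any* history ending in $g$. The policy therefore guarantees exactly one minus the maximal probability of reaching $U$. Given $U$, this number is computable by (F4).

*Recognizing bad states.* Let $z$ have odd color. If its pair lies in no MEC of $\mathcal S$, it is not bad. Otherwise let $K$ be that MEC. Let $G_z$ be the graph of product states whose pair lies in $K$ and whose color is at most that of $z$. Its edges are the transitions between these states that are internal to $K$. Every end component witnessing that $z$ is bad lies in $G_z$.

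If $K$ is rigid, then $z$ is bad exactly when every vertex reachable from $z$ in $G_z$ has all its $K$-internal successors in $G_z$ and can reach $z$ in $G_z$. This is decidable in polynomial space.

If $K$ is steerable, call an internal transition solid when it can be taken with probability one. The internal supports of a pair $(x,a)$ are exactly the sets of internal successors that contain a solid successor. One inclusion is the definition of steerability. For the other, let $w$ be solid and let $p$ be internal with $p(y)>0$ and $y\ne w$. The distribution with mass $p(y)$ on $y$ and the rest on $w$ is feasible. Indeed, the lower bounds of all states other than $w$ vanish, the upper bound of $w$ is 1, and
$$1-p(y)\ge p(w)\ge\underline P(x,a,w).$$
Averaging such distributions and the point mass on $w$ gives every claimed support.

Delete the vertices of $G_z$ that have no infinite solid path in $G_z$. No vertex of a witnessing end component is deleted, and the remaining graph meets the hypothesis of Lemma IV.2. We claim that $z$ is bad exactly when it remains and has a remaining solid successor $w$ with $w\Rightarrow z$.

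If $z$ is bad, a witnessing end component contains a solid successor of $z$, and its full internal supports lead back to $z$ almost surely. Conversely, fix a feasible distribution for each support. Almost-sure reachability in a finite MDP depends only on supports, so nature can visit $z$ infinitely often without leaving $G_z$. By (F3), $z$ is bad.

The vertices and edges of the remaining graph are recognizable in polynomial space, and the logarithm of its size is polynomial. Lemma IV.2 completes the proof. ∎

## V. Lower Bounds

Throughout this section, $L(x,a)=(x,a)$.

### A. Specifications from monitors

A *monitor* is a deterministic finite-state machine that reads the transitions $(x,a,y)$ of a play. At each step it emits at most one symbol from an alphabet $\Omega\cup\{\#\}$. It has two silent absorbing states, $\top$ and $\bot$. An automaton simulates a monitor by storing the last letter $(x,a)$ and processing $(x,a,y)$ when it reads $(y,a')$.

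The symbol $\#$ cuts the output into *blocks*. Given a complete nondeterministic finite automaton $\mathcal B$ over $\Omega$ with one initial state, consider this specification:

> The monitor never enters $\bot$, and its output has finitely many $\#$ or infinitely many blocks accepted by $\mathcal B$.

It is recognized by the following Büchi automaton of polynomial size.

- The *main copy* simulates the monitor and runs $\mathcal B$ on the current block, resetting $\mathcal B$ at each $\#$. A state is accepting if the monitor is in $\top$, or if it has just emitted $\#$ with $\mathcal B$ in a final state.
- At any step the run may move to a *quiet copy*, whose states are accepting and which simulates only the monitor. The quiet copy falls into a rejecting sink if the monitor emits $\#$ or is in $\top$ or $\bot$.

**Lemma V.1.** *This automaton is GFM.*

Let $K$ be a MEC with state set $C$ that is not stable. There are a pair $(h,b)\in K$, a state $y$, an internal $p^0\in\Delta(h,b)$ and a feasible $p^1\in\Delta(h,b)$ with
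$$p^0(y)=0<p^1(y).$$
If $K$ is not rigid, we choose both distributions internal. If $K$ is rigid, some feasible distribution is not internal, and we take $y\notin C$.

For $c\in C$ and $x\in C\setminus\{c\}$, let $d_c(x)$ be the first action of a shortest internal path from $x$ to $c$. Against the distributions $p^K$, these actions reach $c$ almost surely.

All our monitors prescribe actions and enter $\bot$ when the controller disobeys. They begin by following a fixed feasible path from $x_0$ to $h$, and enter $\top$ if a prescribed action produces a successor off this path. After this *entry phase*, they enter $\top$ whenever a prescribed action leads out of $C$.

Nature can give each transition of the entry path a fixed positive probability. Let $\kappa>0$ be the product of these probabilities. Under any policy, the entry phase then ends in $\top$ with probability at most $1-\kappa$. The natures constructed below all start this way, and afterwards use $p^K$ unless stated otherwise.

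### B. Failure of the products

*Proof of Theorem III.1(1), necessity.* After the entry phase, the monitor prescribes $b$ at $h$ and $d_h$ elsewhere. It emits nothing, and enters $\top$ on $(h,b,y)$. An obedient controller surely satisfies the specification, so the value is 1.

In the product, nature uses $p^0$ at $h$ while the run is in the main copy, and $p^1$ once it is in the quiet copy. Suppose that the entry phase does not end in $\top$. A run that stays in the main copy never sees $\top$ or $\#$, and rejects. In the quiet copy, the monitor almost surely enters $\top$ or $\bot$, and the run again rejects. So the product has value at most $1-\kappa$. ∎

If $K$ is not rigid, nature can transmit arbitrary symbols $s_0,\dots,s_{m-1}$. In a *writing phase*, the monitor prescribes $b$ at $h$ and $d_h$ elsewhere, and keeps a counter $j$ modulo $m$. On $(h,b,y)$ it emits $s_j$ and resets $j$ to 0. On every other transition from $h$ into $C$, it increments $j$.

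To write $s_i$, nature uses $p^1$ at $h$ when $j=i$, and $p^0$ otherwise. The play stays in $C$ as long as the controller obeys. Almost surely, either the monitor enters $\bot$ or it emits a next symbol, and that symbol is $s_i$.

*Proof of Theorem III.1(2), necessity.* Let $K$ be a non-rigid MEC and $|\Omega|=2$. After entry, the monitor stays in a writing phase with symbols $\Omega\cup\{\#\}$. Let $\mathcal B$ guess the second letter while reading the first. A correct guess leads to an accepting sink and a wrong guess to a rejecting sink. All earlier states are final. Then $\mathcal B$ accepts $\Omega^*$, so an obedient controller wins surely.

In the product with the restart automaton, nature writes blocks of length two. The automaton move that processes the first letter is announced before nature's next choice. Nature reads the guess of the second automaton component and writes the other letter. If that component holds no guess, nature writes either letter.

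Suppose that the entry phase does not end in $\top$. Almost surely the monitor enters $\bot$, and the run rejects, or infinitely many blocks are written. In the latter case, consider a run with finitely many restarts. After the last restart, its second component cannot survive in the quiet copy. In the main copy, it accepts no block begun after that restart. So this run rejects as well, and the product has value at most $1-\kappa$. ∎

### C. Hardness on every fixed structure

The *word game* of $\mathcal B$ uses an alphabet $\Omega$ that may contain the special symbols $?$, $0$ and $1$. A writer appends letters from $\Omega\setminus\{0,1\}$. After each $?$, an opponent appends a bit. The writer wins by stopping, on one of her turns, with a word that $\mathcal B$ rejects.

**Lemma V.2.** *For automata $\mathcal B$ that reject only finitely many words, deciding whether the writer wins is EXPTIME-hard. For alphabets without the special symbols, it is PSPACE-hard.*

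*Proof of Theorem III.2(3).* Membership in PSPACE is part (2). Membership in EXPTIME holds for all IMDPs and Büchi automata [1], and parity automata translate to Büchi automata in polynomial time.

For hardness at level 2, take a steerable MEC $K$ and a word game without special symbols. At level 3, take a contested MEC $K$ and a general word game. After entry, the monitor runs a writing phase with symbols $(\Omega\setminus\{0,1\})\cup\{\#\}$.

After each $?$, the monitor prescribes $d_c$ until the play is at a fixed state $c\in C$. It obtains one bit there and resumes the writing phase. Since $K$ is contested, one of two methods is available.

- Some state $c$ has two actions $b_0,b_1$ in $K$. Both are allowed, and $b_i$ with a successor in $C$ emits $i$.
- Some pair $(c,b')\in K$ has a minimal internal support $T$ with $|T|\ge2$. Split $T$ into nonempty sets $T_0,T_1$ and prescribe $b'$. A successor in $T_i$ emits $i$, and any other successor leads to $\top$.

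The resulting automaton is constructed in polynomial time and is GFM by Lemma V.1. We show that the value is below 1 exactly when the writer wins.

Suppose that the writer wins. Nature follows her strategy in every block and writes $\#$ when she stops. With the second method, it uses a distribution with support $T$ for each bit. Unless the entry phase ends in $\top$, the monitor almost surely enters $\bot$ or emits infinitely many blocks, all rejected by $\mathcal B$. So the value is at most $1-\kappa$.

Suppose that the writer does not win. Reachability games are determined, so the opponent has a strategy $f$ under which every completed word is accepted by $\mathcal B$. Let the controller obey the monitor and, with the first method, choose between $b_0$ and $b_1$ uniformly.

There is an $\eta>0$ such that, whenever a bit is due, each specified bit is emitted with conditional probability at most $1-\eta$. For the first method take $\eta=\frac12$. For the second, minimality of $T$ gives $p(T_i)<1$ for every feasible $p$, and $\Delta(c,b')$ is compact.

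Let $\ell$ exceed the length of every word rejected by $\mathcal B$. A rejected block must deviate from $f$ within its first $\ell$ bits. Hence, given any history at the start of a block, that block is completed and rejected with probability at most $1-\eta^\ell$. An obedient play violates the specification only if it has infinitely many blocks and all but finitely many are rejected. This has probability zero against every nature, so the value is 1. ∎

*Proof of Corollary III.3.* In part (1), two consecutive states determine the action between them. An automaton reading states can therefore simulate each monitor with the same timing, and all proofs apply unchanged.

In part (2), sufficiency follows from the theorems. For necessity, let a member of $\mathcal C$ have a MEC $K$ that is not stable. Keep one action per state: $b$ at $h$, the actions $d_h$ elsewhere in $C$, the actions of a shortest path from $x_0$ to $C$, and arbitrary actions at the remaining states.

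In the resulting chain, $h$ is reachable. The states reachable from $h$ by $K$-internal transitions form an end component. The distributions $p^0$ and $p^1$ show that the MEC containing it is not stable. If $K$ is not rigid, both are internal, so this MEC is not rigid either. Apply part (1). ∎

## VI. Conclusion

The end components of an interval structure determine how far GFM automata can be used on it. Support changes outside end components are harmless. The option to leave an end component can break the ordinary product, but restarts repair it at quadratic cost. A support change inside an end component makes almost-sure verification PSPACE-hard. The problem becomes EXPTIME-complete when that component also contains a controller choice or unavoidable randomness.

The classification ranges over all labelings. A particular labeling that hides states or actions can make a structure easier, and we have not classified individual labelings. Our completeness results concern value 1. For value 0 we prove only the upper bounds.

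## References

[1] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, A. Trivedi. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966, 2026.

[2] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. TACAS, 2020.

[3] T. A. Henzinger, N. Piterman. Solving games without determinization. CSL, 2006.

[4] S. Schewe, Q. Tang, T. Zhanabekova. On good-for-MDPs automata. arXiv:2202.07629.

[5] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Shafiee. Qualitative analysis of ω-regular objectives on robust MDPs. arXiv:2505.04539, 2025.

[6] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri, A. Shafiee. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968, 2026.

[7] B. Abu Radi, O. Kupferman. On semantically-deterministic automata. ICALP, 2023.

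[8] D. Kuperberg, M. Skrzypczak. On determinisation of good-for-games automata. ICALP, 2015.

[9] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA, 2004.

[10] H. Gimbert, F. Horn. Solving simple stochastic tail games. SODA, 2010.

[11] L. Lovász. Computing ears and branchings in parallel. FOCS, 1985.

[12] S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. Theoretical Computer Science 735, 2018.

[13] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. Logical Methods in Computer Science 3(3), 2007.

[14] L. de Alfaro. Formal Verification of Probabilistic Systems. PhD thesis, Stanford University, 1997.

[15] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. Journal of the ACM 28(1), 1981.

[16] A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. SWAT, 1972.

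## Appendix

### A. Proof of Lemma IV.1

Let $\mathcal P$ be the parity IMDP, with reference distributions $p^\circ$ defined as in Section III-B.

*Value 1.* For a set $W$ of states, form an MDP $\mathcal P_W$ as follows. Every pair with a feasible successor outside $W$ is redirected to a losing sink. All other pairs use $p^\circ$. Let $\Phi(W)$ be the almost-sure winning region of $\mathcal P_W$. The map $\Phi$ is monotone, and by (F4) its greatest fixed point $W^*$ is computable in polynomial time.

Let $W_1$ be the set of states of value 1. On $W_1$, an optimal positional policy uses no action with a feasible successor outside $W_1$, and it wins almost surely against $p^\circ$. Thus $W_1\subseteq\Phi(W_1)$, which gives $W_1\subseteq W^*$.

Conversely, take a positional policy that wins almost surely from $W^*$ in $\mathcal P_{W^*}$. In $\mathcal P$, it keeps the play in $W^*$ against every nature. By rigidity, each end component of the induced interval chain on $W^*$ is a bottom component of the chain that uses $p^\circ$. It is therefore accepting. By (F3), $W^*\subseteq W_1$.

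*Value 0.* Start with $U=\emptyset$ and repeat the following until nothing changes.

1. Add any state that has an action all of whose feasible distributions give $U$ positive probability.
2. If step 1 adds nothing, form an MDP $\mathcal P^U$ on the complement of $U$. Each pair uses a distribution of maximal support among its feasible distributions that avoid $U$. Add the states of the accepting end components of $\mathcal P^U$.

This takes polynomial time. At termination, $\mathcal P^U$ has no accepting end component. Its distributions therefore hold the value to 0 outside $U$.

We show by induction that every added state has positive value. Fix an optimal positional nature $\theta$. In step 1, the action reaches $U$ with positive probability against $\theta$.

In step 2, an accepting end component $E$ of $\mathcal P^U$ is an end component of $\mathcal P$, so it lies in a rigid MEC. For a pair of $E$, any feasible distribution that avoids $U$ is supported in $E$, by maximality. By rigidity, it has the same support as in $\mathcal P^U$. Now play the actions of $E$ uniformly against $\theta$. Either $U$ is reached with positive probability, or the play stays in $E$ and is almost surely accepting. In both cases the value is positive. ∎

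### B. Proof of Lemma IV.2

Let $R_0$ be the reflexive and transitive closure of the solid edges. Call a path $u_0,\dots,u_j$ a *$k$-retry path* if every $u_i$ with $i<j$ has a solid successor $w_i$ with $w_i\,R_k\,u_0$. Let $R_{k+1}$ be the transitive closure of $R_k$ together with the pairs $(u_0,u_j)$ given by $k$-retry paths. We show that $R_k$ equals $\Rightarrow$ once $k>\log_2N$.

*Soundness.* The relation $\Rightarrow$ is transitive and contains $R_0$. Suppose that it contains $R_k$. To traverse a $k$-retry path, select $\{u_{i+1},w_i\}$ at $u_i$. If the attempt fails, return to $u_0$ almost surely and try again. Each attempt succeeds with probability at least $2^{-j}$, so $u_0\Rightarrow u_j$.

*Completeness.* Fix $z$ and let $W=\{u:u\Rightarrow z\}$. An almost-sure strategy stays in $W$ until it reaches $z$. So every $u\in W\setminus\{z\}$ has a solid successor in $W$ and a path to $z$ inside $W$.

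Call $F\subseteq W$ *$k$-closed* if it contains every $u'\in W$ with $u\,R_k\,u'$ for some $u\in F$. A *$k$-trap* is a minimal nonempty $k$-closed set that does not contain $z$. Distinct $k$-traps are disjoint. For each $u\in W$, the set $\{u'\in W:u\,R_k\,u'\}$ is nonempty and $k$-closed, so it contains $z$ or a $k$-trap.

We claim that every $(k+1)$-trap $F$ contains at least two $k$-traps. It is $k$-closed, so it contains one. Suppose that this is the only one, and fix $u_0$ in it. Then $u\,R_k\,u_0$ for all $u\in F$.

Take a path $u_0,\dots,u_j=z$ in $W$, and suppose that $u_0,\dots,u_i\in F$ with $i<j$. Each of these vertices has a solid successor in $W$. That successor lies in $F$, and is therefore $R_k$-related to $u_0$. So $u_0,\dots,u_{i+1}$ is a $k$-retry path, and $u_{i+1}\in F$. By induction $z\in F$, a contradiction.

The number of traps therefore at least halves at each stage. For $k>\log_2N$ there are none, so $u\,R_k\,z$ for all $u\in W$.

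*Space.* A query to $R_{k+1}$ consists of two nested reachability computations that query $R_k$. By Savitch's algorithm, each stage adds $O(\log^2N)$ space. There are $O(\log N)$ stages. ∎

### C. Proof of Lemma V.1

It suffices to consider a finite Markov chain. Take its product with the stored letter and the monitor, both of which are deterministic. Resolve the choices of $\mathcal B$ uniformly at random. Move to the quiet copy exactly when the chain is in a bottom component in which the monitor is outside $\{\top,\bot\}$ and never emits $\#$.

Almost every play enters a bottom component. In a component of the kind just described, or one with monitor state $\top$, the run accepts. With monitor state $\bot$, the word violates the specification.

Every remaining bottom component almost surely emits infinitely many $\#$. If none of its paths emits $\#w\#$ with $w$ accepted by $\mathcal B$, the word almost surely violates the specification. Otherwise such a path is almost surely traversed infinitely often. On each of infinitely many disjoint traversals, the random choices follow an accepting run of $\mathcal B$ on $w$ with a fixed positive probability. So the run is almost surely accepting.

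Thus almost every play that satisfies the specification receives an accepting run. ∎

### D. Proof of Lemma V.2

We use the standard encoding of invalid computations [16]. By [15] and padding, some EXPTIME-complete language is decided by an alternating linear-space machine with binary branching that halts on every branch.

For a given input, encode a branch as a sequence of configurations of equal length, using letters other than $?$, $0$ and $1$. Between consecutive configurations, write a letter naming the move if it is existential, and write $?i$ if it is the universal move $i$.

Let $\mathcal B$ accept all words that do not encode a branch from the initial configuration to an accepting one. Such a word has a format error, a wrong first or last configuration, or a cell that does not follow from the named move and the three corresponding cells of the preceding configuration. A nondeterministic automaton of polynomial size can guess and check each kind of error.

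There are finitely many branches, so $\mathcal B$ rejects finitely many words. The writer wins exactly when the machine accepts. Starting instead from a deterministic linear-space machine for a PSPACE-complete language gives the second claim, with no special symbols. ∎
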